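# On the Finite-Sample Complexity of Offline RLHF with Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline reinforcement learning from human feedback (RLHF) with pairwise comparisons. Chen and Tan (2024) showed that the simple regret of a fixed linear instance eventually decays as $\exp(-\Theta(n/H))$. We determine the optimal simple regret at finite sample sizes, up to logarithmic factors. The result covers every bounded convex reward class, every finite policy class, and every design in which each compared pair has polylogarithmically many labels. No coverage condition is imposed.

The answer is one quantity, $\Psi_n$. It is the largest expected loss of the optimal policy under a centered random perturbation of the reward that stays in the class and is subGaussian at the noise level of the data. Its supremum over the class gives the minimax regret. For symmetric classes, one algorithm, RL-GLOW, attains it at every instance, up to logarithms and a constant dilation of the perturbations. The hardness $H$ reappears as the exponent of $\Psi_n$. As a by-product, the local packing form of Fano's method is tight up to one logarithm for estimation over any symmetric convex class in any norm.

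## 1 Introduction

RLHF learns a policy from human judgments of which of two outcomes is better (Christiano et al. 2017). In the offline version, the comparisons are collected before learning starts. The learner holds a fixed design, a class of possible rewards and a class of policies. The basic statistical question is how small a regret these three objects allow.

Existing theory gives two partial answers. Worst-case bounds have order $n^{-1/2}$, with a dimension and a coverage coefficient in front, and are matched by lower bounds on specially chosen problems. Chen and Tan (2024) instead fix a linear instance and let $n\to\infty$, which gives an exponential rate. That rate need not describe the data at hand. In an example in Section 3, the regret can stay as large as the gap until $n$ reaches the dimension times $H$.

In this work we give a formula that applies in both regimes and between them, and that does not need linear rewards. The main step is a lower bound. A subGaussian prior need not be hard, since the labels may reveal exactly the part of the reward that matters. We show that if the prior is repeatedly replaced by the law of its posterior mean, then one of the first logarithmically many priors is hard.

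### 1.1 Related Works

**Preference-Based RL.** Zhu et al. (2023) analyze pessimistic maximum likelihood for linear rewards. Zhan et al. (2024) and Ren and Xie (2026) treat general classes through concentrability coefficients. Kang (2026) obtains $O(\log(1/\epsilon))$ sample complexity for empirical risk minimization over a fixed model class, under structural conditions.

The closest work is Chen and Tan (2024). Their algorithm RL-LOW estimates each reward difference by a minimum-variance combination of empirical logits. Their matching bounds concern linear rewards, large $n$, and designs that identify all reward differences. Their lower bound also assumes that one state-action pair is markedly harder than the others.

**Linear and Logistic Bandits.** For unconstrained linear rewards, Gaussian widths govern non-adaptive identification (Katz-Samuels et al. 2020; Maiti et al. 2026). These widths do not reflect constraints on the reward. Jun et al. (2021) give fixed-design confidence bounds for the logistic model, and Mason et al. (2022) discuss the bias of maximum likelihood in high dimension.

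### 1.2 Our Contributions

1. We prove a lower bound in terms of $\Psi_n$ for every instance, every design and every $n$ (Theorem 4.2).
2. For symmetric classes, RL-GLOW has a corresponding upper bound at every instance, without knowing the gaps (Theorem 3.3). It converges exponentially whenever the hardness is finite, with no dependence on the dimension of the class.
3. We characterize the minimax simple regret of every convex class up to logarithmic factors (Theorem 5.1). For symmetric classes the answer is a packing radius (Theorem 5.2).
4. The results extend to MDPs with known transitions, and RL-GLOW can be made label-private (Section 6).

## 2 Preliminaries and Problem Setup

Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions. The unknown reward $r$ belongs to a known class $\mathcal R$.

**Assumption 2.1 (Bounded Convex Class).** $\mathcal R$ is a compact convex subset of $[-L,L]^{\mathcal S\times\mathcal A}$, with $L\ge1$.

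We call $\mathcal R$ *symmetric* if $\mathcal R=-\mathcal R$. Examples are the bounded linear rewards of Chen and Tan, kernel and Hölder balls, and $\ell_1$ and nuclear norm balls. Throughout, $C$ denotes a constant that depends only on $L$ and may change from line to line.

**Data.** The design is a set $\mathcal X$ of triples $x=(s,a,a')$. For a reward $u$, write $u_x=u(s,a)-u(s,a')$. Triple $x$ receives $n_x=nN_x\ge1$ labels, where $\sum_xN_x=1$ and $n\ge3$. Labels are independent, and those of $x$ are Bernoulli with mean $\sigma(r_x)$, where $\sigma(t)=1/(1+e^{-t})$. Put $n_{\min}=\min_xn_x$ and
$$\langle w,u\rangle=\sum_xN_xw_xu_x,\qquad \|u\|^2=\langle u,u\rangle .$$
On rewards this is only a seminorm, because the data may miss some directions entirely.

**Regret.** Let $\Pi$ be a finite set of policies. The value of $\pi$ under $u$ is
$$J_u(\pi)=\sum_{s,a}d^\pi(s,a)u(s,a)-c(\pi),$$
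where $d^\pi$ is a known probability distribution and $c(\pi)$ is a known penalty. The basic case is $d^\pi(s,a)=\rho_s\pi(a|s)$ and $c=0$. A nonzero $c$ can express KL regularization or pessimism. For every $u\in\mathbb R^{\mathcal S\times\mathcal A}$, define
$$h(u)=\max_{\pi\in\Pi}J_u(\pi),\qquad \Delta_u(\pi)=h(u)-J_u(\pi).$$
The function $h$ is convex and $1$-Lipschitz for $\|\cdot\|_\infty$. An algorithm that outputs $\hat\pi$ has *simple regret* $R_n=\Delta_r(\hat\pi)$.

**Definition 2.2 (Local Complexity).** A random reward $u$ is *$n$-subGaussian* if
$$\mathbb E\,e^{\langle w,\,u-\mathbb Eu\rangle}\le e^{\|w\|^2/(2n)}\quad\text{for all }w\in\mathbb R^{\mathcal X}.$$
For a compact convex set $\mathcal C$ containing $r$, let
$$\Psi_n(r;\mathcal C)=\sup\big\{\mathbb Eh(u)-h(r):\ u\in\mathcal C,\ \mathbb Eu=r,\ u\text{ is $n$-subGaussian}\big\}.$$
We write $\Psi_n^*=\sup_{r\in\mathcal R}\Psi_n(r;\mathcal R)$.

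If $\pi^*$ is optimal for $r$, then $\mathbb Eh(u)-h(r)=\mathbb E\Delta_u(\pi^*)$. So $\Psi_n$ measures how much the optimal policy can lose when every linear statistic moves by about its standard error. The definition involves no algorithm and no likelihood, and it is a linear program in the law of $u$. The subscript may be any positive real, with the proportions $N_x$ held fixed, and $\Psi_n$ is nonincreasing in it.

Our upper bounds need repeated labels, and some condition of this kind is unavoidable.

**Proposition 2.3 (Impossibility Result).** There are problems with symmetric $\mathcal R$ and $n_x=1$ in which $\Psi^*_n\le n^{-1/2}$, while the minimax simple regret does not tend to zero.

## 3 The Proposed Algorithm: RL-GLOW

In this section $\mathcal R$ is symmetric. Our algorithm is called RL with GLobally Optimal Weights.

We first replace the empirical logit by a statistic with exponentially small bias. Let $p_0=\sigma(-2L)$ and $g(j)=\sum_{i=1}^j1/i$. Given $m$ labels of one triple, let $j$ be the number of ones, clipped to $[j_0,m-j_0]$ with $j_0=\lfloor p_0m/2\rfloor$. Set
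$$Y=g(j)-g(m-j).\tag{1}$$
Harmonic numbers are used in this way in entropy estimation (Grassberger 1988).

RL-LOW chooses a weight vector separately for each pair of actions. We choose a whole family of weight vectors jointly, using the class $\mathcal R$. For a finitely supported nonnegative measure $\mu$ on $\mathbb R^{\mathcal X}$ and a precision $\nu>0$, define the even convex function
$$\Phi_\mu(y)=\sum_w\mu(w)\Big(e^{-\|w\|^2/(2\nu)}\cosh\langle w,y\rangle-1\Big).$$

**Definition 3.1 (Globally Optimal Weights).** Let $\ell\ge0$ be an even continuous loss on rewards, and put $\mathrm{val}(\mu)=\max_{\xi\in2\mathcal R}\{\ell(\xi)-\Phi_\mu(\xi)\}$. We call $\mu$ *globally optimal* for $(\ell,\nu)$ if $\mathrm{val}(\mu)\le2\inf_{\mu'}\mathrm{val}(\mu')$. Given $Y\in\mathbb R^{\mathcal X}$, the associated estimate is
$$\hat r\in\arg\min_{u\in\mathcal R}\Phi_\mu\big(2(Y-u)\big).\tag{2}$$

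**Proposition 3.2.** Globally optimal weights exist. Suppose that
$$\mathbb E\cosh\langle w,2(Y-r)\rangle\le e^{\|w\|^2/(2\nu)}\quad\text{for all }w.\tag{3}$$
Then $\mathbb E\ell(\hat r-r)\le2\sup_\xi\mathbb E\ell(\xi)$. The supremum is over symmetrically distributed, $\nu$-subGaussian $\xi\in2\mathcal R$.

To adapt to the instance, we use a loss that measures the curvature of $h$ at the current estimate:
$$D_u(\xi)=\tfrac12h(u+\xi)+\tfrac12h(u-\xi)-h(u).$$
Let $\tau_k=10L\,2^{-k}$ and $\nu_k=p_0^2n/(68k^2)$. Let $K$ be the largest integer with $n_{\min}\ge C_0K^2\log n$, where $C_0$ is a large enough constant depending on $L$.

> **Algorithm 1 (RL-GLOW).**
>
> 1. Set $\hat r_0=0$.
> 2. For $k=1,\dots,K$:
>    - For each $x$, compute $Y_x$ by (1) from $\lfloor n_x/(2k^2)\rfloor$ unused labels.
>    - Compute $\hat r_k$ by (2), with precision $\nu_k$ and loss $\ell_k(\xi)=\big(D_{\hat r_{k-1}}(20\xi)-\tau_{k-1}/5\big)_+$.
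> 3. For $0\le k\le K$, let $\Pi_k=\{\pi:\Delta_{\hat r_j}(\pi)\le2\tau_j/5\text{ for all }0\le j\le k\}$.
> 4. Return any policy in the last nonempty $\Pi_k$.

**Computational Complexity.** Both the choice of weights and the fit (2) are convex problems. However, evaluating $\mathrm{val}(\mu)$ may be hard, and we do not claim polynomial running time.

### 3.1 Upper Bound of RL-GLOW

**Theorem 3.3 (Instance-Dependent Upper Bound).** Let $\mathcal R$ be symmetric. For every $r\in\mathcal R$ and every $1\le k\le K$,
$$\mathbb E\big[R_n\mathbf 1\{R_n>\tau_k\}\big]\le3k\,\Psi_{n/(Ck^2)}(r;\,r+80\mathcal R).$$
In particular, if $n_{\min}\ge C\log^3n$, then
$$\mathbb E[R_n]\le C\log n\cdot\Psi_{n/(C\log^2n)}(r;\,r+80\mathcal R)+C/n .$$

Exponential convergence is a special case. Fix an optimal policy $\pi^*$ for $r$, and for $b>0$ define
$$H_b(r)=\sup\big\{\|u-r\|^{-2}:\ u\in r+b\mathcal R,\ \Delta_u(\pi^*)>0\big\},$$
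with the conventions $\sup\emptyset=0$ and $1/0=\infty$.

**Proposition 3.4 (Exponent).** For all $n$,
$$\Psi_n(r;r+b\mathcal R)\le2bL\,|\Pi|\,e^{-n/(2H_b(r))}.$$
Moreover, $-\frac1n\log\Psi_n(r;r+b\mathcal R)\to1/(2H_b(r))$ as $n\to\infty$.

Let $\Delta_{\min}$ be the smallest positive value of $\Delta_r$, and let $k\ge1$ be the first index with $\tau_k<\Delta_{\min}$. Once $n_{\min}\ge C_0k^2\log n$, the two results give
$$\mathbb E[R_n]\le Ck\,|\Pi|\exp\Big(-\frac{n}{Ck^2H_{80}(r)}\Big).\tag{4}$$

For linear rewards, the hardness $H(v)=\max\gamma/\Delta^2$ of Chen and Tan is the inverse squared distance from $r$ to the linear rewards with a different optimal action. Hence $H_b(r)\le H(v)$. In their setting, the exponent in (4) can be smaller than theirs by the logarithmic factor $k^2$. In return, (4) holds for all symmetric convex classes, with an explicit condition on $n$, and allows designs that leave some reward differences unidentified.

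**Example.** The exponent alone can be misleading. Let $\theta\in[-1,1]^{d+1}$ list the reward differences of the compared triples, with $N_0=1/2$ and $N_x=1/(2d)$ for $1\le x\le d$. One policy has value $\theta_0$. For each $z\in\{\pm1\}^d$, another has value $\frac1d\sum_xz_x\theta_x$.

At $\theta=(\Delta,0,\dots,0)$, Cauchy–Schwarz gives $H_b\le4/\Delta^2$. Independent perturbations $\pm\sqrt{2d/n}$ of $\theta_1,\dots,\theta_d$ are $n$-subGaussian. So for $n\ge8d$,
$$\Psi_n(r;r+\tfrac12\mathcal R)\ge\sqrt{2d/n}-\Delta .$$
This stays above $\Delta$ until $n=d/(2\Delta^2)$.

## 4 Instance-Dependent Lower Bound

The lower bound needs neither symmetry nor repeated labels. It rests on a contraction property of posterior means.

**Lemma 4.1.** Let $u\in\mathcal C$ be $n$-subGaussian with mean $r$. Draw the labels $\mathcal D$ from the reward $u$, and let $u'=\mathbb E[u\mid\mathcal D]$. Then $u'\in\mathcal C$ is $n$-subGaussian with mean $r$, and
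$$\mathbb E\|u'-r\|^2\le\tfrac14\,\mathbb E\|u-r\|^2 .$$
The smallest expected regret of any algorithm, averaged over $u$, equals $\mathbb Eh(u)-\mathbb Eh(u')$.

When this step is iterated, the Bayes regrets telescope.

**Theorem 4.2 (Instance-Dependent Lower Bound).** Let $\mathcal C$ be compact and convex, with $\|\cdot\|_\infty$-diameter at most $B$, where $B\ge1$. Let $r\in\mathcal C$ and suppose $\psi=\Psi_n(r;\mathcal C)>0$. There is a finitely supported $n$-subGaussian prior on $\mathcal C$, with mean $r$, under which every algorithm satisfies
$$\mathbb E[R_n]\ge\frac{\psi}{2\log_2(8B^2\sqrt n/\psi)} .$$

For symmetric $\mathcal R$ and $r\in\frac12\mathcal R$, we may take $\mathcal C=r+\frac12\mathcal R\subset\mathcal R$. The bound then holds even for an algorithm that is told $r$ and the prior.

Any lower bound must involve neighbors of $r$, since a constant algorithm is perfect at $r$ itself. Chen and Tan ask that these neighbors be not much harder than $r$. Ours have this property on average.

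**Proposition 4.3.** Let $\mathcal R$ be symmetric, and let $u\in r+b\mathcal R$ be finitely supported and $n$-subGaussian with mean $r$. For all $n'\le n$ and $b'>0$,
$$\mathbb E\,\Psi_{n'}(u;u+b'\mathcal R)\le\Psi_{n'/2}\big(r;r+(b+b')\mathcal R\big).$$

So on the hard prior itself, RL-GLOW satisfies the bound of Theorem 3.3 at $r$, with $81$ in place of $80$.

Apart from logarithms, the upper and lower bounds differ only in the dilation of $\mathcal R$, which is $80$ in one and $1/2$ in the other. When $c=0$, this amounts to dividing all gaps by a constant, because
$$\Psi_n(r;r+80\mathcal R)=160\,\Psi_{160^2n}\big(\tfrac r{160};\tfrac r{160}+\tfrac12\mathcal R\big).$$

The upper bound cannot hold with dilation $1/2$. To see this, take two policies whose value difference $t\in[-1,1]$ is invisible to the data. At $t=\pm1/2$ we have $\Psi_n(r;r+\frac12\mathcal R)=0$. Yet every algorithm has expected regret at least $1/4$ at one of these two instances.

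## 5 Extension to Arbitrary Convex Classes

For the minimax regret $R_n^*=\inf_{\hat\pi}\sup_{r\in\mathcal R}\mathbb E[R_n]$, we need neither symmetry nor dilation. This admits one-sided constraints, such as monotonicity or a known partial order of the actions.

**Theorem 5.1 (Minimax Regret).** Under Assumption 2.1, if $n_{\min}\ge C\log^3n$, then
$$\frac{\Psi_n^*}{C\log n}-\frac1n\ \le\ R_n^*\ \le\ C\log n\cdot\Psi^*_{n/(C\log^2n)}+\frac Cn .$$

The upper bound needs a different argument from Section 3. We give a Bayesian learner the true reward as advice, and then halve the information in the advice repeatedly. Each halving uses a fresh batch of labels and costs at most $\Psi^*$ in value.

For symmetric classes there is a purely metric formula. Given a seminorm $|\cdot|$ on rewards, define its *Fano radius*
$$F_n=\sup\Big\{\min_{i\ne j}|u_i-u_j|:\ q\ge2,\ u_1,\dots,u_q\in\mathcal R,\ n\|u_i\|^2\le\log q\text{ for all }i\Big\}.$$
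This is the lower bound that the usual local packing argument produces.

**Theorem 5.2 (Fano's Method Is Tight).** Let $\mathcal R$ be symmetric and $n_{\min}\ge C\log n$.

(a) For every seminorm,
$$F_n/20\ \le\ \inf_{\hat r}\sup_{r\in\mathcal R}\mathbb E|\hat r-r|\ \le\ CF_n\log n .$$

(b) Suppose $c=0$, and take $|u|=\max_{\pi,\pi'}\{J_u(\pi)-J_u(\pi')\}$. Then $F_n/40\le\Psi_n^*\le CF_n\log n$, and
$$\frac{F_n}{C\log n}-\frac1n\ \le\ R_n^*\ \le\ CF_n\log n .$$

Thus, in the worst case over a symmetric class, choosing one good policy is as hard as estimating all value differences, up to logarithms.

## 6 Extensions to MDPs and to Differential Privacy

**Known Transitions.** The proofs use only two structural facts: $J_u(\pi)$ has the form given in Section 2, and $u\mapsto u_x$ is linear with $|u_x|\le2\|u\|_\infty$. In an MDP with known transitions, take $d^\pi$ to be the normalized occupancy measure. A comparison $x$ may then be a pair of trajectories, with $u_x$ the difference of their average rewards. All the results hold unchanged.

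**Label Privacy.** An algorithm is $(\varepsilon,\delta)$-label-private if, for any two datasets differing in one label, its output laws satisfy $P(E)\le e^\varepsilon P'(E)+\delta$ for every event $E$.

As in Chen and Tan, we use the Gaussian mechanism. To each statistic (1) computed from $m$ labels, add independent centered Gaussian noise of variance $32\log(1.25/\delta)/(\varepsilon p_0m)^2$. Also replace $\nu_k$ by $\nu_k/9$.

**Proposition 6.1.** For $\varepsilon,\delta\in(0,1)$, the resulting algorithm is $(\varepsilon,\delta)$-label-private. It satisfies the first bound of Theorem 3.3 for every $k\le K$ such that $n_{\min}\ge4k^2\log(1.25/\delta)/\varepsilon^2$.

## 7 Related Works Beyond Preference-Based RL

**Minimax Estimation.** Metric entropy determines minimax rates when the loss is the statistical distance itself (Le Cam 1973; Birgé 1983; Yang and Barron 1999; Neykov 2023). A modulus of continuity determines them for one linear functional over a convex set (Donoho 1994). Here the loss involves many functionals and is unrelated to the statistical distance.

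The estimate (2) is a smooth relative of the polyhedral estimate of Juditsky and Nemirovski (2020), which is known to be nearly optimal for particular families of sets and norms. We know of no earlier result covering all symmetric convex sets and all norms. The proof of Theorem 5.2(a) uses the data only through (3) and a quadratic bound on the KL divergence, so it also applies to Gaussian linear observations.

**Decision Making.** The decision-estimation coefficient (Foster et al. 2021) and the fractional covering number (Chen et al. 2024) characterize learnability for convex model classes, including interactive problems. There the sample complexity is placed between the maximum and the product of two quantities. For the offline problem studied here, our bounds differ only by logarithms.

**Techniques.** Measuring information about a decision instead of a model goes back to Russo and Van Roy (2016). Step 1 in the proof of Theorem 5.1 is a pinning argument in the style of Montanari (2008). Lemma E.1 is a form of the optimality condition in rate-distortion theory (Berger 1971).

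## 8 Concluding Remarks

One quantity determines the simple regret of offline RLHF over convex reward classes, up to logarithmic factors. It gives the worst case for every convex class and the instance-dependent behavior for every symmetric one.

We have not determined which logarithms are necessary, and our constants grow exponentially with $L$. We also assume that the evaluation distributions $d^\pi$ are known. Efficient computation, unknown transitions, and instance-wise adaptation without symmetry are left open.

---

# Technical Appendix

## A Useful Facts

We write $\bar\lambda$ for the mean of a law $\lambda$, and $I(\cdot\,;\cdot)$ for mutual information in nats.

We use the minimax theorem in the following form (Fan 1953). Suppose a function on a product of two convex sets is affine in each variable. If one set is compact Hausdorff and the function is continuous in that variable, then infimum and supremum may be exchanged.

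**Lemma A.1.**

(a) A compactly supported law $\lambda$ is $n$-subGaussian if and only if $\frac n2\|\bar\lambda'-\bar\lambda\|^2\le\mathrm{KL}(\lambda'\|\lambda)$ for all laws $\lambda'$.

(b) If $u\in\mathcal C$ is $n$-subGaussian, then so is any conditional expectation of $u$, and it lies in $\mathcal C$. Finitely supported laws suffice in Definition 2.2.

(c) Let $a=n\|\xi\|^2$ and $p=\min\{1,e^{-a/2}/a\}$. The law with mass $p/2$ at each of $\pm\xi$ and mass $1-p$ at $0$ is $n$-subGaussian.

(d) If $u$ ranges over a set of $\|\cdot\|_\infty$-diameter at most $B$, then for any $U$,
$$\mathbb Eh(\mathbb E[u\mid U])-h(\mathbb Eu)\le B\sqrt{I(u;U)/2}.$$

(e) If $Z$ is uniform on $q\ge2$ points, $Z'$ takes values in the same set, and $I(Z;Z')\le\frac12\log q$, then $\mathbb P(Z'\ne Z)\ge1/10$.

*Proof.* (a) The Gibbs variational formula gives
$$\log\mathbb E_\lambda e^{\langle w,u-\bar\lambda\rangle}=\sup_{\lambda'}\{\langle w,\bar\lambda'-\bar\lambda\rangle-\mathrm{KL}(\lambda'\|\lambda)\}.$$
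Subtract $\|w\|^2/(2n)$ and maximize over $w$.

(b) The first claim follows from Jensen's inequality. For the second, condition on a fine finite partition of $\mathcal C$ and use the continuity of $h$.

(c) The case $a=0$ is trivial. Otherwise, by Cauchy–Schwarz it suffices to show $1+p(\cosh s-1)\le e^{s^2/(2a)}$ for all $s$. Comparing coefficients of $s^{2j}$, we need $pa^j\le(2j-1)!!$ for $j\ge1$. Indeed,
$$pa^j\le e^{-a/2}a^{j-1}\le2^{j-1}(j-1)!\le(2j-1)!!.$$

(d) The quantity $\|\mathbb E[u\mid U]-\mathbb Eu\|_\infty$ is at most $B$ times the total variation distance between posterior and prior. Apply the Lipschitz property of $h$, then Pinsker's and Jensen's inequalities.

(e) If the error probability were below $1/10$, Fano's inequality would give $\frac12\log q\le0.326+0.1\log(q-1)$. This fails for every $q\ge2$. ∎

**Lemma A.2.** Let $Y$ be the statistic (1), computed from $m$ labels of triple $x$. Changing one label changes $Y$ by at most $4/(p_0m)$. Moreover,
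$$|Y|\le2/p_0,\qquad|\mathbb EY-r_x|\le Ce^{-m/C}.$$
In phase $k\le K$ of Algorithm 1, condition (3) holds with $\nu=\nu_k$.

*Proof.* For $j_0\le j<m-j_0$, the increment of (1) is
$$\frac1{j+1}+\frac1{m-j}\le\frac2{j_0+1}\le\frac4{p_0m}.$$
The statistic changes sign under $j\mapsto m-j$, so $|Y|\le2/p_0$.

Let $p=\sigma(r_x)\in[p_0,1-p_0]$. For an unclipped count $j\sim\mathrm{Bin}(m,p)$, the identity $g(j)=\int_0^1\frac{1-t^j}{1-t}\,dt$ gives $\mathbb Eg(j)=\sum_{i\le m}(1-(1-p)^i)/i$. Hence
$$\mathbb E[g(j)-g(m-j)]=\sum_{i=1}^m\frac{p^i-(1-p)^i}{i}.$$
The infinite series sums to $\log\frac p{1-p}=r_x$, and its tail is at most $(1-p_0)^m/p_0$ in absolute value. By Hoeffding's inequality, clipping occurs with probability at most $2e^{-p_0^2m/2}$. It changes the statistic by at most $m$. This proves the bias bound.

Phase $k$ uses $m_x\ge n_x/(4k^2)$ labels of $x$. Enough labels are available, since $\sum_k1/(2k^2)<1$. For large $C_0$, the bias $\beta=\mathbb EY-r$ satisfies $\|\beta\|^2\le1/n$. The bounded differences inequality gives
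$$\mathbb Ee^{t(Y_x-\mathbb EY_x)}\le e^{2t^2/(p_0^2m_x)}.\tag{5}$$
Take $t=\pm2N_xw_x$ and use independence over $x$:
$$\mathbb E\cosh\langle w,2(Y-r)\rangle\le\cosh(2\langle w,\beta\rangle)\,e^{32k^2\|w\|^2/(p_0^2n)}\le e^{34k^2\|w\|^2/(p_0^2n)}.$$
The last exponent equals $\|w\|^2/(2\nu_k)$. ∎

## B Proofs of Propositions 2.3 and 3.2

*Proof of Proposition 2.3.* Take $n$ equally likely states, each with two actions that are compared once. Let $r(s,1)\in[-1,1]$ and $r(s,2)=0$. Let $\Pi$ consist of the two constant policies, with $c=0$. Then $h(u)=\langle\mathbf 1,u\rangle_+$. For $n$-subGaussian $u$, the variance of $\langle\mathbf 1,u\rangle$ is at most $1/n$, so $\Psi^*_n\le n^{-1/2}$.

Let $Z\in\{1,-1/2\}$ satisfy $\mathbb E\sigma(Z)=1/2$. Strict concavity of $\sigma$ on $[0,\infty)$ gives $\mathbb EZ>0$. Draw the $r(s,1)$ as independent copies of $Z$, or else as independent copies of $-Z$. In both cases the labels are independent fair coins, while $\langle\mathbf 1,r\rangle\to\pm\mathbb EZ$. In one of the two cases, the expected regret is therefore at least $\mathbb EZ/2-o(1)$. ∎

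*Proof of Proposition 3.2.* Let $V$ be the supremum in the statement. The laws $\lambda$ on $2\mathcal R$ form a weakly compact convex set, so the minimax theorem gives
$$\inf_\mu\mathrm{val}(\mu)=\sup_\lambda\inf_\mu\mathbb E_\lambda[\ell(\xi)-\Phi_\mu(\xi)].$$
The inner infimum equals $\mathbb E_\lambda\ell$ if $\mathbb E_\lambda\cosh\langle w,\xi\rangle\le e^{\|w\|^2/(2\nu)}$ for all $w$, and is $-\infty$ otherwise. Multiplying $\xi$ by an independent fair sign shows that the right side equals $V$.

If $V>0$, globally optimal weights exist by the definition of the infimum. If $V=0$, Lemma A.1(c) forces $\ell=0$ on $2\mathcal R$, and $\mu=0$ works.

Since $\Phi_\mu$ is even and convex, and $r$ is feasible in (2),
$$\Phi_\mu(\hat r-r)\le\tfrac12\Phi_\mu(2(Y-\hat r))+\tfrac12\Phi_\mu(2(Y-r))\le\Phi_\mu(2(Y-r)).$$
By (3), the right side has nonpositive expectation. Finally, $\hat r-r\in2\mathcal R$, so $\ell(\hat r-r)\le2V+\Phi_\mu(\hat r-r)$. Take expectations. ∎

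## C Proof of Lower Bound

*Proof of Lemma 4.1.* The first assertion is Lemma A.1(b). Since $\sigma'\le1/4$, the KL divergence between Bernoulli laws with logits $s$ and $t$ is at most $(s-t)^2/8$. Writing $P_u$ for the law of the labels,
$$I(u;\mathcal D)\le\mathbb E\,\mathrm{KL}(P_u\|P_r)\le\tfrac n8\,\mathbb E\|u-r\|^2.\tag{6}$$
Apply Lemma A.1(a) with $\lambda'$ equal to the posterior, and average over $\mathcal D$. This gives $\frac n2\mathbb E\|u'-r\|^2\le I(u;\mathcal D)$, which together with (6) proves the contraction.

Values are affine in the reward, so every algorithm satisfies
$$\mathbb EJ_u(\hat\pi)=\mathbb EJ_{u'}(\hat\pi)\le\mathbb Eh(u').$$
Equality holds when $\hat\pi$ is optimal for $u'$. ∎

*Proof of Theorem 4.2.* Choose a finitely supported $u_0$, feasible in Definition 2.2, with $\mathbb Eh(u_0)-h(r)\ge3\psi/4$. Define $u_{j+1}$ from $u_j$ as in Lemma 4.1, using a new set of labels drawn from $u_j$. Each $u_j$ is feasible and finitely supported.

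Since $\|u_0-r\|\le2B$, we have $\mathbb E\|u_j-r\|^2\le4B^24^{-j}$. Apply (6) and Lemma A.1(d) to $u_{M-1}$. For every $M\ge1$, this yields
$$\mathbb Eh(u_M)-h(r)\le B^2\sqrt n\,2^{-M}.$$
With $M=\lceil\log_2(4B^2\sqrt n/\psi)\rceil$, the right side is at most $\psi/4$. Therefore
$$\sum_{j=0}^{M-1}\big(\mathbb Eh(u_j)-\mathbb Eh(u_{j+1})\big)\ge\psi/2 .$$
Some summand is at least $\psi/(2M)$. By Lemma 4.1, it is the smallest possible expected regret under the law of the corresponding $u_j$. ∎

*Proof of Proposition 4.3.* For each value of $u$, choose a conditional law of $v$ that is feasible for $\Psi_{n'}(u;u+b'\mathcal R)$. Then $v\in r+(b+b')\mathcal R$ and $\mathbb Ev=r$. Conditioning on $u$ gives
$$\mathbb Ee^{\langle w,v-r\rangle}\le e^{\|w\|^2/(2n')+\|w\|^2/(2n)},$$
so $v$ is $(n'/2)$-subGaussian. Since $\mathbb Eh(u)\ge h(r)$,
$$\mathbb E[h(v)-h(u)]\le\mathbb Eh(v)-h(r)\le\Psi_{n'/2}(r;r+(b+b')\mathcal R).$$
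Take the supremum over the conditional laws. ∎

## D Proof of Upper Bounds

The function $D_u$ is even and convex, vanishes at $0$, and satisfies $0\le D_u(\xi)\le\|\xi\|_\infty$. In particular, $D_u(t\xi)\le tD_u(\xi)$ for $t\in[0,1]$. The next lemma moves the center $u$.

**Lemma D.1.** For all $u,\eta,\xi$,
$$D_{u+\eta}(\xi)\le D_u(2\eta)+\tfrac12D_u(2\xi).$$
If $\pi$ is optimal for $u$, then $\Delta_{u\pm\xi}(\pi)\le2D_u(\xi)$.

*Proof.* Let $\pi$ be optimal for $u$, and put $G(\xi)=\Delta_{u+\xi}(\pi)$. This function is convex and nonnegative, and $G(0)=0$. It differs from $h(u+\xi)$ by an affine function, so $2D_u(\xi)=G(\xi)+G(-\xi)$. This gives the second claim. For the first,
$$\begin{aligned}D_{u+\eta}(\xi)&=\tfrac12G(\eta+\xi)+\tfrac12G(\eta-\xi)-G(\eta)\\&\le\tfrac12G(2\eta)+\tfrac14G(2\xi)+\tfrac14G(-2\xi)\\&\le D_u(2\eta)+\tfrac12D_u(2\xi).\qquad∎\end{aligned}$$

*Proof of Theorem 3.3.* Fix $k$, and let $\psi=\Psi_{\nu_k/1600}(r;r+80\mathcal R)$. Define
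$$\eta_j=\hat r_j-r,\qquad e_j=D_r(10\eta_j),\qquad f_j=(e_j-\tau_j)_+ .$$
Since $e_0\le10L=\tau_0$, we have $f_0=0$.

*Step 1: the error contracts.* By Lemma D.1, for every $\xi$,
$$D_{\hat r_j}(\xi)\le D_r(2\eta_j)+\tfrac12D_r(2\xi)\le\tfrac15e_j+\tfrac12D_r(2\xi).\tag{7}$$
Taking $\xi=2\eta_j$ gives $D_{\hat r_j}(2\eta_j)\le\frac25e_j$. Now apply Lemma D.1 in the other direction, moving the center from $\hat r_j$ to $r$:
$$e_{j+1}\le D_{\hat r_j}(2\eta_j)+\tfrac12D_{\hat r_j}(20\eta_{j+1})\le\tfrac25e_j+\tfrac12D_{\hat r_j}(20\eta_{j+1}).$$
Since $\tau_{j+1}=\frac25\tau_j+\frac1{10}\tau_j$, it follows that
$$f_{j+1}\le\tfrac25f_j+\tfrac12\ell_{j+1}(\eta_{j+1}).\tag{8}$$

By (7), $\ell_{j+1}(\xi)\le\frac15f_j+\frac12D_r(40\xi)$. Suppose $j<k$, and let $\xi\in2\mathcal R$ be symmetrically distributed and $\nu_{j+1}$-subGaussian. Then $r+40\xi$ is feasible in the definition of $\psi$, so
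$$\mathbb ED_r(40\xi)=\mathbb Eh(r+40\xi)-h(r)\le\psi .$$
The labels of phase $j+1$ are independent of $\hat r_j$. Lemma A.2 and Proposition 3.2 therefore give
$$\mathbb E[\ell_{j+1}(\eta_{j+1})\mid\hat r_j]\le\tfrac25f_j+\psi .$$
With (8), this yields $\mathbb Ef_{j+1}\le\frac35\mathbb Ef_j+\frac12\psi$. Hence $\mathbb Ef_j\le\frac54\psi$ for all $j\le k$.

*Step 2: from errors to regret.* Let $\pi^*$ be optimal for $r$, and suppose $e_j\le2\tau_j$. Lemma D.1 gives $\Delta_{r\pm10\eta_j}(\pi^*)\le4\tau_j$. Thus, for every $\pi$,
$$\Big|\sum_{s,a}(d^\pi-d^{\pi^*})(s,a)\,\eta_j(s,a)\Big|\le\tfrac1{10}\Delta_r(\pi)+\tfrac25\tau_j ,$$
and so
$$J_{\hat r_j}(\pi^*)-J_{\hat r_j}(\pi)\ge\tfrac9{10}\Delta_r(\pi)-\tfrac25\tau_j .$$
This has two consequences. First, $\Delta_{\hat r_j}(\pi^*)\le\frac25\tau_j$. Second, any $\pi$ with $\Delta_{\hat r_j}(\pi)\le\frac25\tau_j$ has $\Delta_r(\pi)\le\tau_j$.

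If $e_j\le2\tau_j$ for all $j\le k$, then $\pi^*\in\Pi_k$. So $\hat\pi\in\Pi_k$ and $R_n\le\tau_k$. Otherwise, let $j\ge1$ be the first index with $e_j>2\tau_j$. The same reasoning gives $R_n\le\tau_{j-1}=2\tau_j\le2f_j$. Hence
$$\mathbb E\big[R_n\mathbf 1\{R_n>\tau_k\}\big]\le2\sum_{j=1}^k\mathbb Ef_j\le3k\psi .$$
For the last assertion of the theorem, take $k=\lceil\log_2n\rceil$. ∎

*Proof of Proposition 3.4.* Let $u$ be feasible. For each $\pi$, the set
$$E_\pi=\{v\in r+b\mathcal R:J_v(\pi)>J_v(\pi^*)\}$$
is convex. If it has positive probability, then it contains $\mathbb E[u\mid u\in E_\pi]$. Applying Lemma A.1(a) to this conditional law gives $\mathbb P(u\in E_\pi)\le e^{-n/(2H_b(r))}$. Since $\Delta_u(\pi^*)\le2bL$, a union bound proves the inequality.

For the limit, take any $v\in r+b\mathcal R$ with $\Delta_v(\pi^*)>0$, and use Lemma A.1(c) with $\xi=v-r$. This gives $\Psi_n\ge\frac p2\Delta_v(\pi^*)$, where $-\frac1n\log p\to\|v-r\|^2/2$. Optimize over $v$. ∎

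## E Proofs for Section 5

**Lemma E.1 (Decomposition).** Let $u$ be a finitely supported random reward, and let $\nu>0$. There is a finite-valued $V$ such that $u$ is $\nu$-subGaussian conditionally on each value of $V$, and
$$I(u;V)\le\tfrac\nu2\,\mathbb E\|u-\mathbb Eu\|^2 .$$

*Proof.* For laws $\lambda$ on the support of $u$, put $T(\lambda)=\frac\nu2\|\bar\lambda\|^2+\mathrm{Ent}(\lambda)$, where $\mathrm{Ent}$ is Shannon entropy. Among all ways to write the law of $u$ as a finite mixture $\sum_vp_v\lambda_v$, choose one that maximizes $\sum_vp_vT(\lambda_v)$. It exists by Carathéodory's theorem and compactness. Let $V$ be the mixture index.

Comparison with the one-component mixture gives
$$I(u;V)\le\tfrac\nu2\,\mathbb E\|\mathbb E[u\mid V]-\mathbb Eu\|^2\le\tfrac\nu2\,\mathbb E\|u-\mathbb Eu\|^2.$$

Fix a component $\lambda=\lambda_v$ with $p_v>0$, and a law $\lambda'\ll\lambda$. For small $t>0$, write $\lambda=t\lambda'+(1-t)\lambda''$, where $\lambda''=\lambda+O(t)$ has the same support as $\lambda$. Splitting the component in this way changes the objective by
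$$p_vt\Big(\tfrac\nu2\|\bar\lambda'-\bar\lambda\|^2-\mathrm{KL}(\lambda'\|\lambda)\Big)+O(t^2).$$
By maximality, the bracket is nonpositive. Lemma A.1(a) completes the proof. ∎

*Proof of Theorem 5.1.* The lower bound is trivial if $\Psi_n^*\le2/n$. Otherwise, apply Theorem 4.2 with $\mathcal C=\mathcal R$, at a point where $\Psi_n(r;\mathcal R)\ge\Psi_n^*/2$.

For the upper bound, note that randomized algorithms form a compact polytope. By the minimax theorem, it suffices to bound the Bayes regret when $r$ has an arbitrary finitely supported prior on $\mathcal R$.

*Allocation of labels.* We use $M=\lceil4\log_2n\rceil$ rounds. A *block* consists of $m=\lceil C\log n\rceil$ labels of one triple, with $C$ chosen so that its statistic (1) has bias at most $n^{-2}$. Each round is given its own $b_x=\lfloor n_x/(Mm)\rfloor$ blocks of triple $x$. The assumption on $n_{\min}$ ensures $b_x\ge\log_2(2n)$. Put
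$$T=\Big\lfloor\frac n{12Mm}\Big\rfloor,\qquad\nu=\frac{p_0^2T}{32}\ge\frac n{C\log^2n}.$$

We maintain the statistics $F$ of a deterministic collection of revealed blocks, together with a finite-valued *advice* variable $U$. Given $r$, the unrevealed blocks will be independent of $(F,U)$. We track
$$\kappa=I(U;r\mid F),\qquad W=\mathbb Eh(\mathbb E[r\mid F,U]).$$

To start, let $F$ be empty, and obtain $U$ by applying Lemma E.1 to $r$. Then $\kappa\le2L^2n$. Each conditional law of $r$ is $\nu$-subGaussian on $\mathcal R$, so $W\ge\mathbb Eh(r)-\Psi_\nu^*$. A round consists of the following two steps.

*Step 1: reveal blocks until the advice barely moves the posterior mean.* Draw $x_1,\dots,x_T$ independently from $(N_x)$, independently of everything else. At time $t$, reveal the statistic $Y_t$ of a new block of $x_t$ from this round, if one remains. For every fixed sequence, the chain rule and data processing give
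$$\sum_{t=1}^TI(U;Y_t\mid F,Y_1,\dots,Y_{t-1})\le\kappa .\tag{9}$$

The number of draws of $x$ is binomial with mean at most $b_x/6$. By Chernoff's bound, it reaches $b_x$ with probability at most $2^{-b_x}\le1/(2n)$. So with probability at least $1/2$, no triple ever runs out of blocks.

Averaging (9) over the sequence, we find a time $t$ and a fixed prefix $x_1,\dots,x_{t-1}$ that exhausts no triple and satisfies
$$\sum_xN_x\,I(U;Y^{x}\mid F')\le2\kappa/T .$$
Here $F'=(F,Y_1,\dots,Y_{t-1})$, and $Y^x$ is the statistic of the next block of $x$.

Let $u=\mathbb E[r\mid F',U]\in\mathcal R$. Since $|Y^x|\le2/p_0$, Pinsker's inequality gives
$$\mathbb E\big(\mathbb E[Y^x\mid F',U]-\mathbb E[Y^x\mid F']\big)^2\le\frac8{p_0^2}\,I(U;Y^x\mid F').$$
These two conditional means are within $n^{-2}$ of $u_x$ and $\mathbb E[u_x\mid F']$, respectively. Therefore
$$\mathbb E\|u-\mathbb E[u\mid F']\|^2\le\frac{32\kappa}{p_0^2T}+8n^{-4}=\frac\kappa\nu+8n^{-4}.\tag{10}$$
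By Jensen's inequality, $\mathbb Eh(u)\ge W$.

*Step 2: compress the advice.* Conditionally on each value of $F'$, apply Lemma E.1 to $u$. Generate $V$ from $(u,F')$ using independent randomness. By data processing and (10),
$$I(V;r\mid F')\le I(V;u\mid F')\le\kappa/2+n^{-3}.$$
We have $\mathbb E[r\mid F',V]=\mathbb E[u\mid F',V]$, and the law of $u$ given $(F',V)$ is $\nu$-subGaussian on $\mathcal R$. Hence
$$\mathbb Eh(\mathbb E[r\mid F',V])\ge\mathbb Eh(u)-\Psi_\nu^*\ge W-\Psi_\nu^*.$$
Replace $(F,U)$ by $(F',V)$. The required conditional independence is preserved.

*Conclusion.* After $M$ rounds,
$$\kappa\le Cn^{-3},\qquad W\ge\mathbb Eh(r)-(M+1)\Psi_\nu^*.$$
Lemma A.1(d), applied conditionally on $F$, gives $\mathbb Eh(\mathbb E[r\mid F])\ge W-C/n$. The policy that is optimal for $\mathbb E[r\mid F]$ uses no advice, and its Bayes regret is at most $(M+1)\Psi^*_\nu+C/n$. ∎

**Lemma E.2.** Let $\mathcal R$ be symmetric. If $\xi\in\mathcal R$ has mean zero and is $16n$-subGaussian, then $\mathbb E|\xi|\le CF_n\log n$.

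*Proof.* Fix $\epsilon>F_n$. By the definition of $F_n$, an $\epsilon$-separated subset of $\{u\in\mathcal R:n\|u\|^2\le t\}$ has at most $e^t$ points. This set can therefore be partitioned into at most $e^t$ cells of $|\cdot|$-diameter at most $2\epsilon$.

Next, use the definition with $q=2$, applied to $0$ and a suitable multiple of $u$. This gives
$$|u|\le\epsilon\max\big\{1,\sqrt{n\|u\|^2/\log2}\big\}\qquad(u\in\mathcal R).\tag{11}$$

We repeatedly replace $\xi$ by a conditional expectation. By Lemma A.1(b), this preserves the hypotheses. First condition on the partition for $t=4L^2n$, which covers all of $\mathcal R$. This lowers $\mathbb E|\xi|$ by at most $2\epsilon$ and leaves at most $e^{4L^2n}$ atoms.

Now suppose $\xi$ has $q$ atoms. By Lemma A.1(a), an atom $u$ of probability $p$ satisfies $8n\|u\|^2\le\log(1/p)$. By (11),
$$p\,|u|\le\epsilon p\,(1+\log(1/p))\le2\epsilon\sqrt p .\tag{12}$$

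The atoms with $p<q^{-2}$ thus contribute at most $2\epsilon$ to $\mathbb E|\xi|$. Put them in one cell. The other atoms satisfy $n\|u\|^2\le\frac14\log q$, so they fit into at most $q^{1/4}$ cells of diameter at most $2\epsilon$. Conditioning on the cell lowers $\mathbb E|\xi|$ by at most $4\epsilon$. It leaves at most $q^{1/4}+1$ atoms, which is at most $\sqrt q$ when $q\ge16$.

After $C\log n$ such steps, fewer than $16$ atoms remain, and (12) gives $\mathbb E|\xi|\le8\epsilon$. Add up the losses and let $\epsilon\downarrow F_n$. ∎

*Proof of Theorem 5.2.* (a) For the upper bound, apply Proposition 3.2 with $\ell=|\cdot|$ and the statistics of phase 1. If $\xi\in2\mathcal R$ is $\nu_1$-subGaussian, then for large $C$, $\xi/C$ lies in $\mathcal R$ and is $16n$-subGaussian. Lemma E.2 gives the bound.

For the lower bound, let $u$ be uniform on a configuration from the definition of $F_n$, with separation $\epsilon>0$. Comparing with $P_0$ as in (6) gives $I(u;\mathcal D)\le\frac18\log q$. By Lemma A.1(e), the point of the configuration nearest to $\hat r$ differs from $u$ with probability at least $1/10$. In that case $|\hat r-u|\ge\epsilon/2$.

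(b) Here $h$ is sublinear, and $|\xi|=h(\xi)+h(-\xi)$. If $u$ is feasible for $\Psi_n(r;\mathcal R)$, then $\xi=(u-r)/4$ satisfies the hypotheses of Lemma E.2. Since $\mathbb Eh(-\xi)\ge h(0)=0$,
$$\mathbb Eh(u)-h(r)\le4\,\mathbb Eh(\xi)\le4\,\mathbb E|\xi|\le CF_n\log n .$$

Conversely, let $u$ be uniform on a configuration as in (a). Lemma E.1 with $\nu=n$ gives $V$ with $I(u;V)\le\frac12\log q$. Let $u'$ be a conditionally independent copy of $u$ given $V$. Then $\xi=(u-u')/2$ lies in $\mathcal R$, is symmetrically distributed, and is $n$-subGaussian. By Lemma A.1(e), $\mathbb P(u\ne u')\ge1/10$. Hence
$$\Psi_n^*\ge\mathbb Eh(\xi)=\tfrac12\mathbb E|\xi|\ge\epsilon/40 .$$

The lower bound on $R_n^*$ now follows from the lower bound in Theorem 5.1, whose proof does not use $n_{\min}$. The upper bound follows from (a), because a policy that is optimal for $\hat r$ has regret at most $|\hat r-r|$. ∎

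## F Proof of Proposition 6.1

Each label enters at most one statistic, and by Lemma A.2 that statistic has sensitivity $s=4/(p_0m)$. Gaussian noise of variance $2s^2\log(1.25/\delta)/\varepsilon^2$ gives $(\varepsilon,\delta)$-privacy (Dwork and Roth 2014, Theorem A.1). The rest of the algorithm is post-processing.

In phases $1,\dots,k$ we have $m_x\ge\log(1.25/\delta)/\varepsilon^2$, so the added variance is at most $32/(p_0^2m_x)$. This multiplies the exponent in (5) by at most $9$. Thus (3) holds in each phase $j\le k$ with precision $\nu_j/9$, and the proof of Theorem 3.3 applies. ∎
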